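# Two-Player Deterministic Team Problems with Arbitrary Signaling Incentive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic linear quadratic teams of two players, where the decision of the first enters the measurement of the second. Linear decisions are known to be optimal when the value of the game is at most a threshold $\bar\gamma$, below which the problem is convex. We ask what nonlinear signaling can gain above this threshold. For all dimensions and weights, the best linear decisions can be found from a one-parameter eigenvalue test, and no decision with a continuous signal does better. Discontinuous decisions do no better either if the value is at most $2\bar\gamma$, or if the first player has a scalar measurement. These results are sharp. The factor 2 cannot be increased, a two-dimensional measurement allows discontinuous decisions to win, and with three players continuous decisions can win by any factor.

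## Notation

| | |
|---|---|
| $\mathbb S^n$ | Real symmetric $n\times n$ matrices. |
| $A[x]$ | The quadratic form $x^TAx$. |
| $n_-(A)$ | The number of negative eigenvalues of $A\in\mathbb S^n$. |
| $A^\dagger$ | The pseudo-inverse of $A$. |
| $\mathcal C$ | All maps $\mu(y)=(\mu_1(y_1),\mu_2(y_2))$ with $\mu_i:\mathbb R^{p_i}\to\mathbb R^{m_i}$. No regularity is assumed. |
| $\mathbb K$ | The linear maps $K=\operatorname{diag}(K_1,K_2)$ in $\mathcal C$. |
| $p,\ m$ | $p_1+p_2$ and $m_1+m_2$. |
| $\mathbf{Var}\,S$ | $\mathbf E\Vert S-\mathbf ES\Vert^2$, for a random vector $S$. |

## I. Introduction

A team consists of players who share one cost but act on different measurements. If the cost is quadratic, nature is Gaussian and no decision affects a measurement, then linear decisions are optimal, as Radner showed [12]. Witsenhausen [15] showed that this fails as soon as one player can influence what a second player sees. The first decision then serves as both a control and a message, and a nonlinear code may carry the message better. The parameters for which linear decisions remain optimal in his example are the subject of recent work [10].

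In the deterministic version, nature is an adversary, and the team minimizes the worst ratio between the cost and the energy of the disturbance. Without signaling, Didinsky and Başar [3] solved the two-player problem, and Gattami, Bernhardsson and Rantzer [7] proved that linear decisions are optimal for any number of players. Rotkowitz [13] proved that they are also optimal in the deterministic form of Witsenhausen's scalar example.

The closest earlier work is that of Gattami [6], who allowed general measurements $y=Du+Ew+v$. He showed that linear decisions are optimal if the value $\gamma^\star$ of the game satisfies

$$
\gamma^\star\le\bar\gamma:=\inf_{Du\ne0}\frac{u^TQ_{uu}u}{\|Du\|^2},\tag{1}
$$

where $Q_{uu}$ is the weight on the decisions. Condition (1) makes the problem convex in the decisions. It requires signaling to be expensive, so it excludes the problems in which the incentive to signal is strongest. For those problems, even the search among linear decisions is no longer covered by the linear matrix inequality in [6].

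We ask what a sender and a receiver can gain from nonlinear decisions when (1) fails. The answer is topological: they gain nothing unless the signal jumps, and jumps do not pay until $\gamma^\star$ exceeds $2\bar\gamma$.

Several of our tools come from earlier work. We use the change of variables of [6]. Lemma 1 is a theorem of Karow [8], for which we include a proof. Lemma 2 can be viewed as a two-block counterpart of the elimination lemma of $H_\infty$ control [5]. The role of discontinuity in codes that reduce dimension goes back to Shannon [14]. The Borsuk–Ulam theorem [11] is a standard tool for bounding the performance of continuous encoders [2], and Dubins and Schwarz [4] gave a quantitative version for discontinuous maps.

## II. Main Results

Theorem 1 treats two players with arbitrary dimensions and weights. It characterizes the best linear value exactly and constructs the gains. It shows that this value is optimal among all decisions with a continuous signal. It is optimal among all decisions if $\gamma^\star\le2\bar\gamma$ or if the sender's measurement is scalar.

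Theorem 2 extends the result on continuous decisions to measurements $y=Du+Ew+Fv$ with arbitrary $F$, a model left open in [6].

Theorem 3 shows that the factor 2, the scalar measurement and the number of players are all best possible.

## III. Two-Player Teams with Signaling Incentive

Let $w\in\mathbb R^q$ and $v\in\mathbb R^p$, and consider

$$
\begin{aligned}
y_1&=E_1w+v_1, & u_1&=\mu_1(y_1),\\
y_2&=D_{21}u_1+E_2w+v_2, & u_2&=\mu_2(y_2),
\end{aligned}\tag{2}
$$

with $D_{21}\ne0$. We abbreviate the measurements as $y=Du+Ew+v$. The cost is a positive semidefinite quadratic form

$$
L(w,u)=\begin{bmatrix}w\\u\end{bmatrix}^T
\begin{bmatrix}Q_{ww}&Q_{wu}\\Q_{uw}&Q_{uu}\end{bmatrix}
\begin{bmatrix}w\\u\end{bmatrix},\qquad Q_{uu}\succ0 .
$$

Define

$$
J(\mu)=\sup_{v,\;w\neq0}\frac{L(w,u)}{\|w\|^2+\|v\|^2},\qquad
\gamma^\star=\inf_{\mu\in\mathcal C}J(\mu),\qquad
\gamma_{\rm lin}=\inf_{K\in\mathbb K}J(K).
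$$

As in [6], we let nature choose $y$ in place of $v$. Group the variables by player, $x=(x_1,x_2)$ with $x_i=(y_i,u_i)$, and put

$$
R(w,x)=\|w\|^2+\|y-Du-Ew\|^2,\qquad
\Phi_\gamma(w,x)=L(w,u)-\gamma R(w,x).
$$

The *graph* of $\mu$ is the set of $x$ with $u=\mu(y)$. Then

$$
J(\mu)\le\gamma\iff\Phi_\gamma(w,x)\le0\ \text{ for all $w$ and all $x$ in the graph of $\mu$},\tag{3}
$$

where $w=0$ may be included by continuity in $w$. If $J(\mu)\le\gamma$, take $w=0$, first with $v=(y_1,0)$ and then with $v=(0,y_2)$. This gives

$$
\|\mu_i(y_i)\|\le\kappa\|y_i\|,\qquad\kappa^2=\gamma/\lambda_{\min}(Q_{uu}).\tag{4}
$$

The form $\Phi_\gamma$ is strictly concave in $w$ exactly when

$$
\gamma>\gamma_0:=\max_{w\ne0}\frac{w^TQ_{ww}w}{\|w\|^2+\|Ew\|^2}.
$$

For such $\gamma$, define $H_\gamma\in\mathbb S^{p+m}$ by $H_\gamma[x]=\max_w\Phi_\gamma(w,x)$. For any $H\in\mathbb S^{p+m}$, partitioned according to $(x_1,x_2)$, write

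$$
H(\rho)=\begin{bmatrix}H_{11}&\rho H_{12}\\ \rho H_{21}&H_{22}\end{bmatrix}.
$$

**Theorem 1.** *The following hold for the team (2).*

*(i) The infimum $\gamma_{\rm lin}$ is attained. We have $\gamma>\gamma_{\rm lin}$ if and only if $\gamma>\gamma_0$ and $H=H_\gamma$ satisfies*

$$
n_-(H_{22})\ge p_2,\qquad n_-(H(\rho))\ge p\quad\text{for all }\rho\in[0,1].\tag{5}
$$

*(ii) If $\mu\in\mathcal C$ and the signal $D_{21}\mu_1$ is continuous, then $J(\mu)\ge\gamma_{\rm lin}$.*

*(iii) If $\gamma^\star\le2\bar\gamma$, then $\gamma^\star=\gamma_{\rm lin}$.*

*(iv) If $p_1=1$, then $\gamma^\star=\gamma_{\rm lin}$.*

The proof uses two lemmas.

**Lemma 1** (Karow [8]). *Let $A_0,A_1\in\mathbb S^n$ and $A_\theta=(1-\theta)A_0+\theta A_1$. If $n_-(A_\theta)\ge k$ for all $\theta\in[0,1]$, then $A_0$ and $A_1$ are both negative definite on some subspace of dimension $k$.*

*Proof.* By compactness, there is $\varepsilon>0$ such that the $k$th smallest eigenvalue of every $A_\theta$ is at most $-3\varepsilon$. Replacing each $A_i$ by a symmetric matrix within distance $\varepsilon$ of $A_i+\varepsilon I$ preserves the hypothesis and increases both forms. We may therefore assume that the pair is generic, so that $A_0$ is invertible and $A_0^{-1}A_1$ has distinct eigenvalues.

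Eigenvectors $e,e'$ for different eigenvalues satisfy $e^TA_0e'=e^TA_1e'=0$, and hence $e^TA_0e\ne0$. Thus $\mathbb R^n$ splits into lines and planes that are mutually orthogonal for both forms.

A plane belongs to a nonreal eigenvalue $\lambda$ and its conjugate. On it,

$$
A_\theta[\zeta e+\bar\zeta\bar e]=2\operatorname{Re}\big((1-\theta+\theta\lambda)\,\zeta^2\,e^TA_0e\big),\qquad\zeta\in\mathbb C .
$$

Each plane therefore contributes exactly one to $n_-(A_\theta)$ for every $\theta$, and it contains a vector that is negative for both forms. Select such a vector from each plane, and one from each line on which both forms are negative. Suppose that $\ell>0$ further vectors are needed.

Consider the remaining lines on which some $A_\theta$ is negative. Each has a spanning vector $e$ for which $A_\theta[e]$ is either $\theta-a$ with $a\in(0,1]$, or $b-\theta$ with $b\in[0,1)$. Order these numbers as $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. The hypothesis says that

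$$
\#\{i:a_i>\theta\}+\#\{i:b_i<\theta\}\ge\ell\qquad\text{for all }\theta\in[0,1].
$$

Taking $\theta=0$ and $\theta=1$ shows that each list has at least $\ell$ entries. Moreover, $b_{\ell+1-i}<a_i$ for $i=1,\dots,\ell$, since otherwise the count at $\theta=a_i$ would be at most $(i-1)+(\ell-i)$. The sum of the two corresponding vectors has the value $b_{\ell+1-i}-a_i<0$ under both forms. These $\ell$ sums and the vectors already selected are mutually orthogonal for both forms, and they span the required subspace. ∎

Call $H\in\mathbb S^{p+m}$ *regular* if $H_{22}$ is positive definite on $\{y_2=0\}$ and $n_-(H_{22})\ge p_2$. Then $H_{22}$ is invertible and $n_-(H_{22})=p_2$.

The first condition always holds for $H_\gamma$, because $H_\gamma[x]\ge\Phi_\gamma(0,x)=Q_{uu}[u]$ when $y=0$ and $u_1=0$. Given the first condition, the second follows if

$$
\text{for every unit vector $y_2$ there is $u_2$ with }H_{22}[(y_2,u_2)]<0,\tag{6}
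$$

because the minimizing $u_2$ is linear in $y_2$.

For $r>0$, let

$$
\Sigma_r=\{z=(z_1,z_2)\in\mathbb R^{p_1}\times\mathbb R^{p_2}:\ \max(\|z_1\|/r,\ \|z_2\|)=1\}.
$$

Call a map $g=(g_1,g_2):\Sigma_r\to\mathbb R^{p_1+m_1}\times\mathbb R^{p_2+m_2}$ *symmetric* if

$$
g(-z)=-g(z),\qquad g(z_1,-z_2)=(g_1(z),-g_2(z)).
$$

The component $g_2$ may depend on $z_1$, so such a map need not respect the information constraint.

**Lemma 2.** *Let $H$ be regular and $r>0$. The following are equivalent.*

*(a) $H$ is negative definite on the graph of some $K\in\mathbb K$.*

*(b) Some continuous symmetric map $g$ satisfies $H[g(z)]<0$ for all $z\in\Sigma_r$.*

*(c) $n_-(H(\rho))\ge p$ for all $\rho\in[0,1]$.*

*Proof.* (a)⇒(b). Take $g_i(z)=(z_i,K_iz_i)$.

(b)⇒(c). We have

$$
H(\rho)[g(z)]=\tfrac{1+\rho}2H[g(z)]+\tfrac{1-\rho}2H[g(z_1,-z_2)]<0 .
$$

Project $g$ orthogonally onto the span of the eigenvectors of $H(\rho)$ with negative eigenvalues. The result is a continuous odd map without zeros. Radial projection identifies $\Sigma_r$ with the unit sphere of $\mathbb R^p$ and preserves antipodes. By the Borsuk–Ulam theorem, every continuous odd map from this sphere to a space of dimension less than $p$ has a zero. This gives (c).

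(c)⇒(a). Put

$$
A_\theta=H_{11}-\theta H_{12}H_{22}^{-1}H_{21}.\tag{7}
$$

Taking a Schur complement gives $n_-(H(\rho))=p_2+n_-(A_{\rho^2})$. By Lemma 1, there is a matrix $V$ with $p_1$ columns such that $V^TA_0V\prec0$ and $V^TA_1V\prec0$. The second inequality shows that

$$
\begin{bmatrix}V^TH_{11}V&V^TH_{12}\\H_{21}V&H_{22}\end{bmatrix}
$$

has $p$ negative eigenvalues. The first then shows that its other Schur complement,

$$
H_{22}-H_{21}V(V^TH_{11}V)^{-1}V^TH_{12},
$$

has $p_2$ negative eigenvalues. Let the columns of $W$ be corresponding eigenvectors. Then

$$
\operatorname{diag}(V,W)^T\,H\,\operatorname{diag}(V,W)\prec0 .
$$

Split the rows of $V$ into $V_y,V_u$ according to $(y_1,u_1)$, and split $W$ in the same way. After a small perturbation, which preserves the strict inequality, the square blocks $V_y$ and $W_y$ are invertible. Take $K_1=V_uV_y^{-1}$ and $K_2=W_uW_y^{-1}$. ∎

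*Proof of Theorem 1.*

(i) The function $J$ is continuous on $\mathbb K$, and its sublevel sets are bounded by (4). Hence $\gamma_{\rm lin}$ is attained.

The form $R$ is positive definite on the pairs $(w,x)$ with $x$ in the graph of $K$. So $J(K)<\gamma$ if and only if $\Phi_\gamma$ is negative definite on these pairs. Equivalently, $\gamma>\gamma_0$ and $H_\gamma$ is negative definite on the graph of $K$. The latter property implies $n_-(H_{22})\ge p_2$. Lemma 2 now gives both directions of (i).

(ii)–(iv) Put $\gamma=\gamma_{\rm lin}$, and suppose that some $\mu\in\mathcal C$ has $\alpha:=J(\mu)<\gamma$. We derive one inequality from which all three statements follow.

*Step 1: Condition (b) fails for $H_\gamma$.* By (4), $\mu(0)=0$, so (3) gives $\gamma_0\le\alpha<\gamma$. For $y_2\ne0$, the point $x=(0,0,y_2,\mu_2(y_2))$ lies in the graph and has $R(w,x)>0$ for all $w$. Hence $H_\gamma[x]<0$, and $H_\gamma$ is regular by (6). By (i), the test (5) fails at $\gamma=\gamma_{\rm lin}$. Thus condition (b) of Lemma 2 fails for every $r$.

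*Step 2: A symmetric map.* Fix $r,h\in(0,1]$. For a vector $a$, let $\operatorname{rd}(a)$ round each coordinate independently to one of the two neighboring multiples of $h$, with probabilities chosen so that $\mathbf E\operatorname{rd}(a)=a$. The probability of each outcome is continuous in $a$.

For $z\in\Sigma_r$, using fresh randomness in each rounding, set

$$
Y_1^\pm=\operatorname{rd}(\pm z_1),\qquad
S^\pm=D_{21}\mu_1(Y_1^\pm),\qquad
Y_2^\pm=\operatorname{rd}\Big(\frac{S^++S^-}2\pm z_2\Big).
$$

Let $X^\pm$ be the points of the graph of $\mu$ over $Y^\pm=(Y_1^\pm,Y_2^\pm)$, and define

$$
\bar X=\frac{X^++X^-}2,\qquad\Delta=\frac{X^+-X^-}2,\qquad g(z)=\mathbf E\Delta .\tag{8}
$$

These random vectors take finitely many values, so $\mu$ need not be measurable. The probabilities of these values are continuous in $z$, and therefore so is $g$.

Replacing $z$ by $-z$ exchanges $X^+$ and $X^-$ in distribution. Replacing $z_2$ by $-z_2$ exchanges only $X_2^+$ and $X_2^-$. Hence $g$ is symmetric. Its $y$-part equals $z$.

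Since $S^+$ and $S^-$ are independent,

$$
\sigma^2(z):=\mathbf{Var}\,\frac{S^++S^-}2=\mathbf{Var}\,\frac{S^+-S^-}2.\tag{9}
$$

This equality is the source of the factor 2.

*Step 3: The inequality.* By Step 1, there are $z\in\Sigma_r$ and $w$ with $\Phi_\gamma(w,g)\ge0$, where $g=g(z)$. By (3), $\Phi_\alpha(w,X^+)\le0$ and $\Phi_\alpha(-w,X^-)\le0$. The parallelogram identity gives $\Phi_\alpha(0,\bar X)+\Phi_\alpha(w,\Delta)\le0$. Taking expectations,

$$
\mathbf E\Phi_\alpha(0,\bar X)+\mathbf E\Phi_\alpha(0,\Delta-g)+\Phi_\alpha(w,g)\le0 .\tag{10}
$$

We bound the three terms from below. All constants depend only on the problem data, and not on $\mu$, $r$ or $h$. By (4), $X^\pm$ are bounded by such a constant. The definition of $\bar\gamma$ gives, for every $x$,

$$
\Phi_\alpha(0,x)\ge\bar\gamma\|Du\|^2-\alpha\|y-Du\|^2 .
$$

For $x=\bar X$, we have $\|y-Du\|=O(h)$ and $\mathbf E\|Du\|^2\ge\sigma^2(z)$. The first term of (10) is therefore at least $\bar\gamma\sigma^2(z)-O(h)$.

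For $x=\Delta-g$, we have $\|y\|=O(h)$ and, by (9), $\mathbf E\|Du\|^2=\sigma^2(z)$. The second term is therefore at least $(\bar\gamma-\alpha)\sigma^2(z)-O(h)$.

The third term is at least $(\gamma-\alpha)R$, where $R=R(w,g)$. The definition of $R$ and (4) give

$$
\|z_1\|\le(1+\|E\|)\sqrt R,\qquad
\|z_2\|\le(1+\|E\|)\sqrt R+\kappa\|D\|\big(\|z_1\|+h\sqrt p\big).
$$

Hence $R\ge c\|z\|^2-O(h)$ for a constant $c>0$.

We conclude that for all $r,h\in(0,1]$ there is $z\in\Sigma_r$ with

$$
c(\gamma-\alpha)\|z\|^2\le(\alpha-2\bar\gamma)\,\sigma^2(z)+Ch.\tag{11}
$$

*Step 4: The three statements.* For (ii), take $r=1$, so that $\|z\|\ge1$. If $D_{21}\mu_1$ is continuous, it is uniformly continuous on bounded sets. Then $\sigma^2(z)\to0$ uniformly on $\Sigma_1$ as $h\to0$, which contradicts (11).

For (iii), again take $r=1$ and let $h\to0$. Since $\sigma^2(z)$ is bounded by a constant $C'$,

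$$
c(\gamma-\alpha)\le C'\max(\alpha-2\bar\gamma,\,0).
$$

If $\gamma^\star<\gamma$, apply this to decisions with $\alpha\to\gamma^\star$. The left side has a positive limit, so $\gamma^\star>2\bar\gamma$.

For (iv), fix $r\in(0,1]$ with $\alpha\kappa^2\|D\|^2r^2\le c(\gamma-\alpha)/2$, and take $h=r/N$ for a positive integer $N$. Since $p_1=1$, we have $|Y_1^\pm|\le r$, so $\sigma^2(z)\le\kappa^2\|D\|^2r^2$.

- If $\|z_2\|=1$, then (11) gives $c(\gamma-\alpha)/2\le Ch$.
- Otherwise $z_1=\pm r$ is a multiple of $h$. Then $\sigma^2(z)=0$, and (11) gives $c(\gamma-\alpha)r^2\le Ch$.

Both are impossible for large $N$. ∎

The test (5) is finite. The inertia of the pencil (7) can change only where its rank drops below the generic value, which happens at no more than $p_1+m_1$ points. Since $n_-$ is lower semicontinuous, it suffices to check those points in $[0,1]$ and the two endpoints. Bisection on $\gamma$ then gives $\gamma_{\rm lin}$. The proofs of Lemmas 1 and 2 construct gains for any $\gamma>\gamma_{\rm lin}$.

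## IV. Measurements with an Arbitrary Noise Matrix

Keep $D$ as in (2), and let

$$
y=Du+Ew+Fv,
$$

where $F$ is any matrix with $p$ rows. This allows shared noise and noise-free measurements. Let $J_F(\mu)$ be the least $\alpha\in[0,\infty]$ such that $L(w,u)\le\alpha(\|w\|^2+\|v\|^2)$ for all $w$ and $v$.

**Theorem 2.** *For every $F$ and every continuous $\mu\in\mathcal C$,*

$$
\inf_{K\in\mathbb K}J_F(K)\le J_F(\mu).
$$

*Proof.* Let $\alpha=J_F(\mu)<\gamma<\infty$. Taking $w=0$ and $v=0$ shows that $\mu(0)=0$. With $e=y-Du-Ew$, put

$$
R^\varepsilon(w,x)=\|w\|^2+e^T(FF^T+\varepsilon I)^{-1}e .
$$

As $\varepsilon\downarrow0$, this increases to a function $R^0$. It equals $\|w\|^2+\|F^\dagger e\|^2$ if $e$ is in the range of $F$, and $+\infty$ otherwise. On the graph of $\mu$, we have $L\le\alpha R^0$ wherever $R^0$ is finite.

Define $g$ on $\Sigma_1$ as in (8), with no rounding. It is continuous and symmetric. Now $\bar X$ satisfies $y=Du$ exactly, so $R^0(\pm w,X^\pm)=R^0(w,g(z))$. Since $L$ is convex and even, $L\le\alpha R^0$ holds at $(w,g(z))$ whenever $R^0$ is finite there. The same holds at $(w,tg(z))$ for all real $t$, by homogeneity if $t\ne0$ and by $\mu(0)=0$ if $t=0$.

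Moreover, $R^0(w,tg(z))>0$ for $(w,t)\ne0$. Indeed, suppose that $w=0$, $t\ne0$ and $e=0$. Then $z_1=0$, so the $u_1$-part of $g(z)$ vanishes. Hence $z_2=0$, which is impossible on $\Sigma_1$.

It follows that the open sets on which $L-\gamma R^\varepsilon$ is negative at $(w,tg(z))$ cover the compact set $\{\|w\|^2+t^2=1\}\times\Sigma_1$. They grow as $\varepsilon$ decreases, so a single $\varepsilon>0$ works everywhere.

The case $t=0$ shows that $H[x]=\max_w(L-\gamma R^\varepsilon)$ is a well-defined quadratic form. The case $t\ne0$ shows that $H[g(z)]<0$ on $\Sigma_1$. As before, $H_{22}$ is positive definite on $\{y_2=0\}$, and the points $g(0,z_2)$ verify (6). So $H$ is regular. Lemma 2 gives $K\in\mathbb K$ on whose graph $L\le\gamma R^\varepsilon\le\gamma R^0$. Thus $J_F(K)\le\gamma$. ∎

## V. Examples and the Limits of Linear Optimality

**Example 1.** Consider coding over a deterministic vector channel:

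$$
y_1=w+v_1,\qquad y_2=Bu_1+v_2,\qquad L=k\|u_1\|^2+\|w-u_2\|^2,\tag{12}
$$

where $w\in\mathbb R^q$ and $k>0$. Here $\gamma_0=1/2$ and $\bar\gamma=k/\|B\|^2$. With $\beta=2\gamma/(2\gamma-1)$,

$$
H_\gamma[x]=k\|u_1\|^2-\gamma\|y_2-Bu_1\|^2+\beta\|\tfrac12y_1-u_2\|^2-\tfrac\gamma2\|y_1\|^2 .
$$

This form is regular. With $\tau=1-\theta$, the pencil (7) is

$$
A_\theta[x_1]=\tfrac\beta4\big(\tau-(2\gamma-1)\big)\|y_1\|^2+u_1^T(kI-\tau\gamma B^TB)u_1 .
$$

We need $q$ negative eigenvalues for every $\tau\in[0,1]$. For $\gamma>1$, the first term supplies them. For $1/2<\gamma\le1$, the worst case is $\tau=2\gamma-1$. Let $b$ be the $q$th largest singular value of $B$. Then

$$
\gamma_{\rm lin}=\min\Big\{1,\ \frac{1+\sqrt{1+8k/b^2}}4\Big\},
$$

and $\gamma_{\rm lin}=1$ if $\operatorname{rank}B<q$. This is the optimal value among continuous decisions, and among all decisions if $q=1$. It holds for every $k>0$, whereas (1) fails for all small $k$.

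**Theorem 3.** *The conditions in Theorem 1 are sharp in the following sense.*

*(i) For every $\eta>2$, there is a team (2) with $\gamma^\star<\gamma_{\rm lin}=\eta\bar\gamma$.*

*(ii) For all positive dimensions $p_1,p_2,m_1,m_2$ with $p_1\ge2$, there is a team (2) with $\gamma^\star<\gamma_{\rm lin}$.*

*(iii) For every $\eta>0$, there is a three-player team $y=Du+Ew+v$, with $D$ strictly block lower triangular, and a continuous decision $\mu$ such that $\gamma_{\rm lin}>\eta J(\mu)$.*

The next three examples prove the three parts in order.

**Example 2** (The factor 2). In (12), take $q=n+1$, $B=I_n$ and $k=1/\eta<1/2$. Then $\gamma_{\rm lin}=1=\eta\bar\gamma$. At $\gamma=1$,

$$
H_1[x]=k\|u_1\|^2-\|y_2-u_1\|^2+2\|u_2\|^2-2y_1^Tu_2,
$$

$$
\Phi_1(w,x)=H_1[x]-\|w-y_1+u_2\|^2 .
$$

Write $y_1=(\xi,t)\in\mathbb R^n\times\mathbb R$. Let $j$ be the first index that minimizes $|\xi_j|$, and let $e_j$ be the $j$th coordinate vector. Take $u_1=\varepsilon s$ and $u_2=\varepsilon\nu$, where

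$$
s=\xi+te_j,\qquad
\nu=\Big(y_2,\ \tfrac12\big(\max_i y_{2,i}+\min_i y_{2,i}\big)\Big).
$$

The sender adds its extra coordinate to the entry of least magnitude, and the receiver estimates that coordinate by the midrange.

Since $|\xi_j|\le\|\xi\|/\sqrt n$, we have $\|s\|^2\ge(1-n^{-1/2})\|y_1\|^2$. Also $\|\nu\|^2\le2\|y_2\|^2$, and

$$
|y_2^Ts-y_1^T\nu|\le\frac{|t|}2\big(\max_i y_{2,i}-\min_i y_{2,i}\big)\le\frac{\|y_1\|\,\|y_2\|}{\sqrt2}.
$$

On the graph of this decision, therefore,

$$
H_1[x]\le-(1-k)(1-n^{-1/2})\varepsilon^2\|y_1\|^2+\sqrt2\,\varepsilon\|y_1\|\|y_2\|-(1-4\varepsilon^2)\|y_2\|^2 .
$$

Because $k<1/2$, we can choose $n$ large and $\varepsilon>0$ small so that

$$
(1-k)(1-n^{-1/2})(1-4\varepsilon^2)>\tfrac12 .
$$

Then $H_1[x]\le-\delta\|y\|^2$ for some $\delta>0$. On the graph, $R$ is at most a constant times $\|y\|^2+\|w-y_1+u_2\|^2$. Hence $\Phi_1\le-\delta'R$ for some $\delta'>0$, and $\gamma^\star\le1-\delta'<\gamma_{\rm lin}$.

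**Example 3** (A two-dimensional measurement). This is a deterministic relative of dirty paper coding [1], with a periodic code in the spirit of [9]. Let $w\in\mathbb R^2$, let $u_1,y_2,u_2$ be scalars, and set

$$
y_1=Mw+v_1,\qquad y_2=M(u_1+w_2)+v_2,\qquad L=u_1^2+(w_1-u_2)^2 .
$$

For a linear decision and $v=0$, the measurement $y_2$ vanishes at some $w\ne0$. There $u_1=-w_2$ and $u_2=0$, so $L=\|w\|^2$. Thus $\gamma_{\rm lin}\ge1$ for every $M>0$.

Let $\nu(a)=a\sin(\omega\ln|a|)$, with $\nu(0)=0$ and $\omega=2\pi/\ln(5/4)$. This function is Lipschitz. The receiver uses $u_2=\nu(y_2/M)$.

The sender computes $\tilde w=y_1/M$ and $b=\max(|\tilde w_2|,|\tilde w_1|/2)$. If $b=0$, it takes $a=0$. Otherwise, $\nu$ takes every value in $[-b,b]$ on each of the two intervals $\pm[b,5b/4]$. The sender picks $a$ in one of them with $a\tilde w_2\ge0$ and $\nu(a)=\tilde w_1/2$. In both cases it applies $u_1=a-\tilde w_2$. Then

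$$
|u_1|\le b-|\tilde w_2|+\tfrac b4\le\tfrac34\|\tilde w\|,\qquad
u_1^2+(\tilde w_1-\nu(a))^2\le\tfrac{13}{16}\|\tilde w\|^2 .
$$

Both $\|w-\tilde w\|$ and $|y_2/M-a|$ are at most $2\|v\|/M$. Hence

$$
\sqrt L\le\sqrt{13/16}\,\|w\|+C\|v\|/M
$$

for an absolute constant $C$. By the Cauchy–Schwarz inequality, $\gamma^\star\le13/16+C^2/M^2<1$ for large $M$.

For larger dimensions, append measurements that are pure noise, and decisions that enter only through their squares in $L$. Both bounds remain valid.

**Example 4** (Three players). Let $a\ge1$, $M=a^3$ and $G>0$. Take $w=(w',w'')\in\mathbb R^3\times\mathbb R^3$, $u_1\in\mathbb R$, $u_2\in\mathbb C^3\cong\mathbb R^6$ and $u_3\in\mathbb R^3$, with

$$
\begin{aligned}
y_1&=Gw+v_1,\\
y_2&=G\,(u_1,\ Mw'+w'')+v_2,\\
y_3&=(Gu_1,\ GMw',\ u_2)+v_3,\\
L&=u_1^2+\|u_2\|^2+M^2\|w''-u_3\|^2 .
\end{aligned}
$$

Let $K$ be linear with $J(K)=\alpha$. For $v_1=0$, the decision $u_1$ is a linear functional of $w$. So there is a unit vector $e\in\mathbb R^3$ such that $u_1=0$ at both $w=(e,0)$ and $w=(0,e)$. Put $f=GK_2(0,e)$.

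At $w=(e,0)$ and $v=0$, we get $u_2=Mf$, so $M^2\|f\|^2\le\alpha$. At $w=(0,e)$, with $v_1=0$, $v_2=0$ and $v_3=(0,0,-f)$, we get $y_3=0$. Hence

$$
M^2\le\alpha(1+\|f\|^2)\le\alpha(1+\alpha/M^2).
$$

It follows that $\gamma_{\rm lin}\ge M^2/2=a^6/2$ for every $G$.

Now let player 1 announce an amplitude, and let player 2 use phase modulation. Set $u_1=a\|y_1\|/G$. On observing $G(s,z)$, player 2 takes

$$
u_{2,j}=a|s|\exp(\mathrm iz_j/|s|).
$$

On observing $(Gs,Gb,\zeta)$, player 3 takes

$$
u_{3,j}=a^{-1}\operatorname{Im}\big(\exp(-\mathrm ib_j/|s|)\,P\zeta_j\big),
$$

where $P$ is the projection onto the closed disc of radius $a|s|$. Both decisions are defined to be zero at $s=0$. All three decisions are continuous and positively homogeneous of degree one.

Split $v=(v',v'')$, where $v'$ is the noise added to $u_2$ in $y_3$. Suppose first that $v''=0$, so that $s=a\|w\|$. If $w=0$, the cost is zero. Otherwise, since $P$ is a contraction that fixes $u_{2,j}$,

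$$
|u_{3,j}-s\sin(w_j''/s)|\le\frac{|v'_j|}a,\qquad
|w_j''-s\sin(w_j''/s)|\le\frac{|w_j''|^3}{6s^2}\le\frac{|w_j''|}{6a^2}.
$$

Therefore

$$
L\le(a^2+3a^4)\|w\|^2+\Big(\frac a6\|w\|+a^2\|v'\|\Big)^2
\le\Big(5+\frac1{36}\Big)a^4\big(\|w\|^2+\|v'\|^2\big).
$$

For general $v''$, the cost is a fixed continuous function of $(w,v',v''/G)$, positively homogeneous of degree two. As $G\to\infty$, it converges uniformly on the unit sphere in $(w,v)$ to its value at $v''=0$. Thus $J(\mu)\le6a^4$ for large $G$. Taking $a^2>12\eta$ completes the proof of Theorem 3. ∎

## VI. Conclusions

In a deterministic linear quadratic team with one sender and one receiver, the best linear decisions can be computed however cheap signaling is. Any decision that improves on them must use a discontinuous signal. An improvement also requires a sender's measurement of dimension at least two and a value above $2\bar\gamma$, and both bounds are sharp. A third player can make continuous nonlinear decisions better than linear ones by any factor.

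Example 2 approaches the factor 2 only as the dimension grows. The best factor for each fixed $p_1\ge2$ remains open.
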